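# TOTAL VARIATION ASYMPTOTICS OF ESTIMATORS IN SMOOTH STOCHASTIC PROGRAMS WITHOUT UNIQUENESS OR SECOND-ORDER CONDITIONS

Claude

*Autonomous unpublished manuscript*

This article compares the optimal solution of a sampled stochastic program with that of the program in which the sampling error is replaced by a Gaussian process. We suppose that the objective has a Lipschitz Hessian with finite second moments, and that the observations have a smooth continuous component which distinguishes parameter values and parameter directions. The total variation distance between the two solutions then tends to zero, uniformly over all closed feasible sets in a fixed compact set and all lower semicontinuous penalties. No constraint qualification, second-order condition or growth condition is used, and the true program may have many optimal solutions. The distance is $O(n^{-1/2+\varepsilon})$ when derivatives of all orders have moments of all orders. It has the best possible order $n^{-1/2}$ under a summability condition, which holds, for example, for smooth objectives of data on a cube with a density bounded below.

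*Key words and phrases.* Stochastic programming, $M$-estimators, nonunique optimal solutions, total variation, Gaussian approximation, Lagrange multipliers.

## 1. Introduction

Let $P$ be a probability measure on a measurable space $\mathcal Z$, let $f(z,v)$ be a real function of $z\in\mathcal Z$ and $v\in\mathbb R^k$, and put $\varphi(v)=E\{f(z,v)\}$. Given a compact set $S$ and a lower semicontinuous penalty $p:S\to\mathbb R$, which may be zero, consider the program

$$(\mathcal P_0)\qquad \text{minimize }\varphi(v)+p(v)\text{ subject to }v\in S.$$

An i.i.d. sample $z_1,\dots,z_n$ from $P$ gives the average $\psi_n(v)=n^{-1}\sum_{i=1}^n f(z_i,v)$ and the program

$$(\mathcal P_n)\qquad \text{minimize }\psi_n(v)+p(v)\text{ subject to }v\in S.$$

Our subject is the distribution of an optimal solution $\bar v_n$ and of the optimal value $\vartheta_n$ of $(\mathcal P_n)$.

For $p=0$, Shapiro (1989), Theorems 3.1–3.3, expanded $\vartheta_n$ and $\bar v_n$. He deduced that $n^{1/2}(\bar v_n-v_0)$ converges in distribution to the solution $\bar\omega(y)$ of a limit program driven by a normal vector $y$. His result for $\bar v_n$ requires a unique solution $v_0$ of $(\mathcal P_0)$, finitely many smooth constraints satisfying the Mangasarian–Fromovitz condition, second-order sufficient conditions, and unique solvability of the limit program.

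Weak limits under other local hypotheses were found by King and Rockafellar (1993), Geyer (1994), Davis, Drusvyatskiy and Jiang (2024) and Brunel (2025). Radchenko (2008) treated certain singular Hessians. When $(\mathcal P_0)$ has several solutions, the first-order limit of the optimal value is given in Shapiro (1991); see also Nguyen, Westerhout and Guo (2026). For regular unconstrained estimators there are Berry–Esseen bounds over convex sets [Pfanzagl (1973), Shao and Zhang (2022)] and approximations of densities [Skovgaard (1990), Almudevar, Field and Robinson (2000)].

In this article we remove all hypotheses on the geometry of $(\mathcal P_0)$ and replace weak convergence by approximation in total variation. Let $G$ be the centred Gaussian process with the covariance of $f(z,\cdot)$, put $\psi_n^*=\varphi+n^{-1/2}G$, and consider

$$(\mathcal P_n^*)\qquad \text{minimize }\psi_n^*(v)+p(v)\text{ subject to }v\in S.$$

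Under smoothness and nondegeneracy conditions on the random part of $f$, we bound the total variation distance between the solutions of $(\mathcal P_n)$ and $(\mathcal P_n^*)$ in terms of a *weak* distance between the empirical process and $G$. The constant does not depend on $S$ or $p$. Further smoothness and moment conditions give the rates $n^{-1/2+\varepsilon}$ and $n^{-1/2}$. These rates hold however flat the minimum is, and also when the minimum is attained on a curve or a Cantor set. The usual linear perturbation of $(\mathcal P_0)$ cannot achieve this (Example 4.2).

The closest earlier work is that of Imaizumi and Otsu (2021), who also compare an $M$-estimator with the optimizer of a Gaussian process. They use entropy conditions and discretization, and admit nonsmooth criteria. Entropy and moment conditions alone cannot give closeness in total variation (Example 4.3). Accordingly, our conditions on $f$ and $P$ are stronger than those of Shapiro (1989). We do not cover purely discrete data, singular covariance matrices of $\nabla f(z,v)$, or nondifferentiable losses such as absolute deviations.

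Section 2 states the assumptions and extracts an exactly Gaussian finite-dimensional component from the sample. Section 3 contains the theorems. Its main lemma shows that, in the presence of such a component, the law of a global minimizer is Lipschitz in total variation with respect to the $C^2$ norm of the objective. Applications and examples follow in Section 4.

We write $|\cdot|$ for Euclidean and operator norms, a prime for transposition, and $\Phi$ for the standard normal distribution function. Gradients without a subscript are taken in $v$. For probability measures, $d_{TV}(\mu,\nu)=\sup_B|\mu(B)-\nu(B)|$, the supremum being over Borel sets. For random vectors, $d_{TV}$ refers to their laws. The letters $c$ and $C$ denote positive constants that may change from line to line.

## 2. Regularity conditions and preliminary discussion

Fix a compact set $K$ in the interior of a closed box $\mathcal N\subset\mathbb R^k$. A pair $(S,p)$ is *admissible* if $S$ is a nonempty closed subset of $K$ and $p:S\to\mathbb R$ is lower semicontinuous. Let $\mathbb B=C^2(\mathcal N)$, with norm
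$$\|h\|=\sup_{\mathcal N}\,(|h|+|\nabla h|+|\nabla^2h|).$$
For a vector-valued function we add the norms of its components. If $f(z,\cdot)$ is defined only near $K$, it can first be multiplied by a smooth cutoff.

**ASSUMPTION A.1.** The function $f$ is measurable in $z$, $f(z,\cdot)\in\mathbb B$ for every $z$, and $E\|f(z,\cdot)\|^2<\infty$.

**ASSUMPTION A.2.** There is a square integrable $M(z)$ such that $|\nabla^2f(z,v)-\nabla^2f(z,w)|\le M(z)|v-w|$ for $v,w\in\mathcal N$.

Each derivative of $f$ of order at most two is then Lipschitz in $v$ with a square integrable constant. Such classes are Donsker [van der Vaart (1998), Example 19.7]. Hence
$$G_n=n^{1/2}(\psi_n-\varphi)$$
converges in distribution to $G$ in the separable Banach space $\mathbb B$. Equivalently,

$$(2.1)\qquad \beta_n=\sup_\chi|E\chi(G_n)-E\chi(G)|\longrightarrow0,$$

where $\chi$ ranges over the 1-Lipschitz functions from $\mathbb B$ to $[-1,1]$.

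The next assumptions describe the continuous component of the data.

**ASSUMPTION B.1.** There are an open set $O\subset\mathbb R^q$ and a measurable map $\tau:O\to\mathcal Z$ with the following properties. The measure $P$ is bounded below by the image under $\tau$ of a measure with a positive continuous density on $O$. The function $f_\tau(s,v)=f(\tau(s),v)$ is $C^4$ on $O\times\mathcal N$.

**ASSUMPTION B.2.** (i) For distinct $v,w\in K$, the functions $\nabla_sf_\tau(\cdot,v)$ and $\nabla_sf_\tau(\cdot,w)$ are distinct.

(ii) For each $v\in K$, the $k$ functions $\partial_{v_i}\nabla_sf_\tau(\cdot,v)$ are linearly independent.

For the optimal value we shall need slightly more.

**ASSUMPTION B.3.** For each $v\in K$, the $k$ functions in B.2(ii) and the function $\nabla_sf_\tau(\cdot,v)$ are linearly independent.

Suppose, for instance, that $\mathcal Z=O$ is connected, $\tau$ is the identity and $P$ has a positive continuous density. Then B.2 says exactly that $f(z,v)-f(z,w)$ has positive variance for $v\ne w$, and that $\nabla f(z,v)$ has a nonsingular covariance matrix. It does not restrict the minimizers of $\varphi$, since it is unchanged when a deterministic function is added to $f$.

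Call a $C^2$ map $u:\mathcal N\to\mathbb R^d$ an *embedding of $K$* if it is injective on $K$ and its derivative $Du$ has rank $k$ at every point of $K$. The proof below splits a smooth part off the sampling distribution, a device familiar from central limit theorems in total variation [see Bally and Caramellino (2016)].

**PROPOSITION 2.1.** *Under Assumptions A.1, A.2, B.1 and B.2 there is an embedding $u:\mathcal N\to\mathbb R^d$ of $K$ with the following properties, where $\xi$ is $N(0,I_d)$.*

*(i) The process $G$ can be represented as $A+\xi'u$, where $A$ is a random element of $\mathbb B$ independent of $\xi$.*

*(ii) For each $n$, the sample can be generated as a measurable function of $\xi$ and an independent variable $U_n$ in such a way that*

$$(2.2)\qquad G_n=A_n+\xi'u+R_n(\xi,\cdot).$$

*Here $A_n\in\mathbb B$ and $R_n\in C^2(\mathbb R^d\times\mathcal N)$ depend only on $U_n$. Moreover, for some $\delta_n=\delta_n(U_n)$ and all $x\in\mathbb R^d$,*

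$$(2.3)\qquad \|R_n(x,\cdot)\|+\|\nabla_xR_n(x,\cdot)\|\le\delta_n(1+|x|)^2,\qquad E\delta_n\le Cn^{-1/2}.$$

**PROOF.** By B.2(ii) and compactness there are distinct points $s_1,\dots,s_m\in O$ such that the derivative of
$$u_0(v)=\big(\nabla_sf_\tau(s_j,v)\big)_{j\le m}$$
has rank $k$ throughout $K$. For some $r>0$, this map then separates all $v,w\in K$ with $0<|v-w|<r$. The pairs with $|v-w|\ge r$ form a compact set, so by B.2(i) finitely many further points $s_j$ make $u_0$ an embedding of $K$. It satisfies $|u_0(v)-u_0(w)|\ge c|v-w|$ on $K$. Therefore every $C^2$ map sufficiently close to $u_0$ in $C^1(\mathcal N)$ is also an embedding of $K$.

For small $\rho>0$ the cubes $s_j+[-\rho,\rho]^q$ are disjoint subsets of $O$. Let $P_j$ be the image under $\tau$ of the uniform distribution on the $j$th cube. By B.1,
$$P=\pi_0\sum_{j=1}^mP_j+(1-m\pi_0)P_0$$
for some $\pi_0\in(0,1/m)$ and some probability measure $P_0$.

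Put $d=mq$. Take independent variables $\ell$, $z^0$ and $t=(t^1,\dots,t^m)$, where $z^0$ has law $P_0$, $t$ is $N(0,I_d)$, and $\ell$ takes each value $1,\dots,m$ with probability $\pi_0$ and is 0 otherwise. Write $\alpha=(\ell,z^0)$ and let $\sigma=2\Phi-1$ act coordinatewise. The variable
$$z(\alpha,t)=\begin{cases}\tau(s_\ell+\rho\,\sigma(t^\ell)),&\ell\ge1,\\ z^0,&\ell=0,\end{cases}$$
has law $P$. Define
$$\dot f(\alpha,t,v)=\nabla_tf(z(\alpha,t),v),\qquad u(v)=E\dot f(\alpha,t,v).$$
The derivatives of $\dot f$ in $v$ of order at most two are bounded and Lipschitz in $(t,v)$, uniformly in $\alpha$. As $\rho\to0$, the map $u/(\pi_0\rho)$ converges in $C^1(\mathcal N)$ to a positive multiple of $u_0$. We fix $\rho$ so small that $u$ is an embedding of $K$.

Generate the sample from independent copies $(\alpha_i,t_i)$. Let $\bar t$ be the mean of the $t_i$, and put
$$\xi=n^{1/2}\bar t,\qquad U_n=(\alpha_i,t_i-\bar t)_{i\le n}.$$
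These are independent, and $\xi$ is standard normal. Gaussian integration by parts gives $E\{t\,f(z(\alpha,t),v)\}=u(v)$. Hence, in the joint Gaussian limit $(G,\xi)$ of $(G_n,n^{1/2}\bar t)$, the process $G-\xi'u$ is uncorrelated with $\xi$. This proves (i).

For (ii), set
$$G_n^x=n^{-1/2}\sum_{i=1}^n\big[f\big(z(\alpha_i,t_i-\bar t+n^{-1/2}x),\cdot\big)-\varphi\big],$$
$A_n=G_n^0$ and $R_n(x,\cdot)=G_n^x-G_n^0-x'u$. Since $G_n=G_n^\xi$, we have (2.2). Also
$$\nabla_xR_n(x,\cdot)=n^{-1}\sum_{i=1}^n\dot f(\alpha_i,t_i-\bar t+n^{-1/2}x,\cdot)-u.$$
The norm of this function is at most $\delta_n(1+|x|)$, where $\delta_n=\|\nabla_xR_n(0,\cdot)\|+Cn^{-1/2}$. As $R_n(0,\cdot)=0$, the first inequality in (2.3) follows. Finally,
$$\|\nabla_xR_n(0,\cdot)\|\le\Big\|n^{-1}\sum_{i=1}^n\dot f(\alpha_i,t_i,\cdot)-u\Big\|+C|\bar t|.$$
Both terms have expectation $O(n^{-1/2})$. For the first, this is the maximal inequality for bounded classes that are Lipschitz in a finite-dimensional parameter [van der Vaart (1998), Example 19.7 and Corollary 19.35]. $\square$

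Rates of convergence will follow from either of the next two conditions.

**ASSUMPTION C.1.** The function $f(z,\cdot)$ is infinitely differentiable on a closed box $\mathcal N_1$ containing $\mathcal N$ in its interior. The supremum norm over $\mathcal N_1$ of each of its derivatives, including the function itself, has finite moments of all orders.

**ASSUMPTION C.2.** Almost surely $f(z,\cdot)-\varphi=\sum_{j\ge1}\eta_j(z)h_j$, a finite or infinite sum, where $h_j\in\mathbb B$ and the $\eta_j$ are centred and orthonormal in $L^2(P)$. For some $\kappa\ge0$,
$$E|\eta_j|^3\le Cj^\kappa,\qquad \|h_j\|\le Cj^{-\kappa-4}.$$

The $\eta_j$ are not assumed independent.

**PROPOSITION 2.2.** *Assumption C.2 holds in each of the following cases.*

*(i) The functions $f(z,\cdot)$ lie in a fixed finite-dimensional subspace of $\mathbb B$, and $E\|f(z,\cdot)\|^3<\infty$.*

*(ii) $\mathcal Z=[0,1]^q$, $P$ is bounded below by a positive multiple of Lebesgue measure, and $f$ is infinitely differentiable on a neighbourhood of $\mathcal Z\times\mathcal N$.*

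**PROOF.** In case (i), orthonormalize the centred coefficients of $f(z,\cdot)$.

In case (ii), let $\eta_0=1,\eta_1,\dots$ be orthonormal polynomials for $P$, arranged by total degree. The degree $D_j$ of $\eta_j$ is of exact order $j^{1/q}$. Expansion in products of Legendre polynomials and the Cauchy–Schwarz inequality give
$$\sup|\eta_j|\le(D_j+1)^q\Big(\int\eta_j^2\,dz\Big)^{1/2}\le Cj,\qquad j\ge1.$$
Thus $E|\eta_j|^3\le Cj$.

Put $h_j=E\{\eta_j(z)f(z,\cdot)\}$. By Jackson's theorem, $f(\cdot,v)$ and its first two derivatives in $v$ can be approximated uniformly by polynomials in $z$ of degree less than $D_j$. The error is $O(D_j^{-r})$ for every $r$, uniformly in $v$. Since $\eta_j$ is orthogonal to these polynomials, $\|h_j\|$ decreases faster than any power of $j$. The series $\sum_{j\ge1}\eta_jh_j$ therefore converges uniformly. Its sum is $f-\varphi$ because polynomials are dense in $L^2(P)$. $\square$

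**PROPOSITION 2.3.** *Let Assumptions A.1 and A.2 hold. Under C.1, $\beta_n=O(n^{-1/2+\varepsilon})$ for every $\varepsilon>0$. Under C.2, $\beta_n=O(n^{-1/2})$.*

**PROOF.** For the first assertion we use Theorem 1.1 of Zhai (2018). It states that if $n$ centred i.i.d. vectors in $\mathbb R^D$ have norms at most $b$, then their normalized sum is within quadratic Wasserstein distance $5D^{1/2}b(1+\log n)n^{-1/2}$ of the centred normal vector with the same covariance.

Multiply $f(z,\cdot)-\varphi$ by a smooth cutoff that equals 1 on $\mathcal N$ and is supported inside $\mathcal N_1$. Regard the product $e$ as a periodic function on $\mathcal N_1$. Let $\mathcal H$ be the periodic $L^2$ Sobolev space of order $k+3$, which restriction maps continuously into $\mathbb B$. Put $L=n^\varepsilon$, let $\Pi$ be the projection onto frequencies at most $L$, and let $\tilde e$ be the centred version of $\Pi e\,1\{\|e\|_{\mathcal H}\le L\}$.

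All Sobolev norms of $e$ have all moments. Hence $E\|e-\tilde e\|_{\mathcal H}^2=O(L^{-r})$ for every $r$, and in particular this quantity is $O(n^{-1})$. The normalized sum of $n$ copies of $e-\tilde e$ has the same second moment. So does the difference between the components of a centred Gaussian pair with the covariance of $(e,\tilde e)$. Zhai's theorem applies to $\tilde e$ with $D=O(L^k)$ and $b=2L$. Thus $\beta_n=O(L^{1+k/2}n^{-1/2}\log n)$, which suffices because $\varepsilon$ is arbitrary.

For the second assertion we adapt the inductive form of Stein's method [Bolthausen (1984), Götze (1991)], with a smoothing level that depends on the coordinate. The series for $G_n$ and $G$ converge in mean in $\mathbb B$. It is therefore enough to treat $\eta=(\eta_1,\dots,\eta_D)$, with constants independent of $D$.

Put $\theta_j=j^{-\kappa-4}$ and $|x|_*=\sum_j\theta_j|x_j|$. Let $T_n=n^{-1/2}\sum_i\eta(z_i)$ and let $N$ be $N(0,I_D)$. Denote by $b_n$ the supremum of $|E\chi(T_n)-E\chi(N)|$ over functions $\chi$ that are 1-Lipschitz for $|\cdot|_*$. We must show that $b_n\le Cn^{-1/2}$. Clearly $b_1\le2\sum_j\theta_j$, so let $n\ge2$.

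The function $\chi_t(x)=E\chi(\sqrt{1-t}\,x+\sqrt t\,N)$ satisfies
$$\partial_t\chi_t=\frac{\Delta\chi_t-x'\nabla\chi_t}{2(1-t)},\qquad \chi_1=E\chi(N),\qquad E|\chi_{1/n}(T_n)-\chi(T_n)|\le Cn^{-1/2},$$
where $\Delta$ and $\nabla$ act in $x$. Let $T=T_n-n^{-1/2}\eta(z_n)$. By symmetry, $E\,T_n'\nabla\chi_t(T_n)=n^{1/2}E\,\eta(z_n)'\nabla\chi_t(T_n)$. Expand this expression and $E\Delta\chi_t(T_n)$ about $T$ by Taylor's formula with integral remainder. Since $\eta(z_n)$ is independent of $T$, centred, and has identity covariance, only the third derivatives remain:

$$(2.4)\qquad |E(\Delta\chi_t-x'\nabla\chi_t)(T_n)|\le n^{-1/2}\sum_{i,j,l}\big(1+E|\eta_i\eta_j\eta_l|\big)\sup_x|E\,\partial_{ijl}\chi_t(T+x)|.$$

There are at most $3m^2$ triples with $\max(i,j,l)=m$. By Hölder's inequality each has a coefficient at most $Cm^\kappa$. For such a triple,

$$(2.5)\qquad (1-t)^{-1}\sup_x|E\,\partial_{ijl}\chi_t(T+x)|\le C\min\{\theta_m/t,\ \theta_m+t^{-3/2}b_{n-1}\}.$$

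For the first bound, leave the derivative with index $m$ on $\chi$ and move the other two onto the Gaussian density. For the second, moving all three shows that $\partial_{ijl}\chi_t$ is Lipschitz for $|\cdot|_*$ with constant $C(1-t)^2t^{-3/2}$. Replacing $T$ by $(1-1/n)^{1/2}$ times an independent copy of $N$ therefore costs at most $C(1-t)^2t^{-3/2}b_{n-1}$. After this replacement the total Gaussian variance is at least $1/2$, and the argument for the first bound gives $C(1-t)^{3/2}\theta_m$.

Let $\Lambda\ge1$. Integrate (2.5) over $[1/n,1]$, using the first bound for $t\le\Lambda^2/(n\theta_m^2)$ and the second for larger $t$. The integral is at most
$$C\theta_m\big[1+\log(\Lambda/\theta_m)+n^{1/2}\Lambda^{-1}b_{n-1}\big].$$
Since $m^{\kappa+2}\theta_m=m^{-2}$, summation in (2.4) gives
$$b_n\le C_1(1+\log\Lambda)n^{-1/2}+C_1\Lambda^{-1}b_{n-1},$$
with $C_1$ independent of $\Lambda$, $n$ and $D$. Fix $\Lambda\ge2C_1$. Then $n^{1/2}b_n\le C+2^{-1/2}(n-1)^{1/2}b_{n-1}$, so $n^{1/2}b_n$ is bounded. $\square$

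## 3. Asymptotic results

Throughout, $\bar v_n$ is an arbitrary measurable selection from the optimal solutions of $(\mathcal P_n)$. Let $v_n^*$ and $\vartheta_n^*$ be an optimal solution and the optimal value of $(\mathcal P_n^*)$, and put
$$X_n=\big(\bar v_n,\nabla\psi_n(\bar v_n)\big),\qquad X_n^*=\big(v_n^*,\nabla\psi_n^*(v_n^*)\big).$$
Define
$$\Delta_n=\sup d_{TV}(X_n,X_n^*),$$
where the supremum is over all admissible pairs $(S,p)$ and all selections. In particular, $S$ and $p$ may depend on $n$.

**THEOREM 3.1.** *Let Assumptions A.1, A.2, B.1 and B.2 hold. For each admissible pair, the program $(\mathcal P_n^*)$ almost surely has a unique optimal solution. There is a constant $C$ such that, for $n\ge2$,*

$$(3.1)\qquad \Delta_n\le C\big(n^{-1/2}+\beta_{\lfloor n/2\rfloor}+\beta_{\lceil n/2\rceil}\big).$$

*In particular, $\Delta_n\to0$. If Assumption B.3 also holds, the same is true with $(X_n,\vartheta_n)$ and $(X_n^*,\vartheta_n^*)$ in place of $X_n$ and $X_n^*$.*

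Combining (3.1) with Proposition 2.3 gives the rates.

**THEOREM 3.2.** *Let Assumptions A.1, A.2, B.1 and B.2 hold.*

*(i) Under C.1, $\Delta_n=O(n^{-1/2+\varepsilon})$ for every $\varepsilon>0$.*

*(ii) Under C.2, $\Delta_n=O(n^{-1/2})$.*

*If B.3 also holds, the optimal values may be included in both statements.*

Example 4.1 shows that the exponent $1/2$ cannot be increased.

We next return to the setting of Shapiro (1989). Let $p=0$, let $S$ be fixed, and suppose that $(\mathcal P_0)$ has a unique solution $v_0$. Let $y$ be $N(0,\Psi)$, where $\Psi$ is the covariance matrix of $\nabla f(z,v_0)$. The following condition is used only in the second part of the next theorem.

**ASSUMPTION D.** Near $v_0$, the set $S$ is defined by $g_i(v)=0$, $i\in I$, and $g_i(v)\le0$, $i\in J$, for finitely many $C^2$ functions that vanish at $v_0$. These functions are all affine, or their gradients at $v_0$ are linearly independent. The Hessian $H$ of the Lagrangian at $v_0$ satisfies $w'Hw>0$ for every nonzero $w$ in the critical cone
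$$\mathcal C=\{w:\ w'\nabla g_i(v_0)=0,\ i\in I;\quad w'\nabla g_i(v_0)\le0,\ i\in J;\quad w'\nabla\varphi(v_0)\le0\}.$$

In both cases Lagrange multipliers exist and $H$ does not depend on their choice. Let $g$ be the vector of the $g_i$, and let $\Gamma$ be the matrix with columns $\nabla g_i(v_0)$. Put $\Theta(v)=v-v_0$ in the affine case, and otherwise put
$$\Theta(v)=v-v_0+\Gamma(\Gamma'\Gamma)^{-1}\big[g(v)-\Gamma'(v-v_0)\big].$$
Away from $v_0$, $\Theta$ may be any measurable map. Near $v_0$ it is a $C^2$ change of coordinates, with $\Theta(v)=v-v_0+O(|v-v_0|^2)$ and $g=\Gamma'\Theta$.

**THEOREM 3.3.** *Let Assumptions A.1, A.2, B.1 and B.2 hold. Let $p=0$, and let $v_0$ be the unique minimizer of $\varphi$ over a fixed closed set $S\subset K$.*

*(i) If $\tilde v_n$ minimizes $\varphi(v)+n^{-1/2}y'v$ over $S$, then $d_{TV}(\bar v_n,\tilde v_n)\to0$.*

*(ii) Under Assumption D, $n^{1/2}\Theta(\bar v_n)$ converges in total variation to the almost surely unique minimizer $\bar\omega(y)$ of $w'y+\frac12w'Hw$ over $\mathcal C$.*

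The limit in (ii) is that of Shapiro's Theorem 3.3. The correction $\Theta$ is needed for convergence in total variation. Indeed, if $S$ is a circle, then $\bar v_n-v_0$ lies on the tangent line only when it is zero.

The proofs rest on a Jacobian inequality. Changes of variables for randomly perturbed convex programs occur in Chaudhuri, Monteleoni and Sarwate (2011), Tian Harris et al. (2016) and Areces, Duchi and Sommers (2026). The argument below needs no convexity or smoothness of the unperturbed program. It is a variant of the classical fact that adding a convex function increases the Monge–Ampère measure [see Figalli (2017)].

**LEMMA 3.1.** *Let $D$ be a nonempty closed subset of the ball $\{|w|\le b\}$ in $\mathbb R^d$, and let $F:D\to\mathbb R$ be lower semicontinuous. For almost every $x$, the function $F(w)+x'w$ has a unique minimizer $\omega(x)$ over $D$.*

*Let $R(x,w)$ be $C^2$ on a neighbourhood of $\mathbb R^d\times\{|w|\le b\}$, and suppose that on this product*
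$$\max\{|\nabla_wR|,\ |\nabla_w^2R|,\ |\nabla_x\nabla_wR|\}\le\delta(1+|x|)^2.$$
*If $\xi$ is $N(0,I_d)$ and $\bar w$ is a measurable minimizer of $F(w)+\xi'w+R(\xi,w)$ over $D$, then*

$$(3.2)\qquad d_{TV}\big((\bar w,\ \xi+\nabla_wR(\xi,\bar w)),\ (\omega(\xi),\ \xi)\big)\le C\delta,$$

*where $C$ depends only on $d$ and $b$.*

**PROOF.** The function $x\mapsto\min_{w\in D}\{F(w)+x'w\}$ is finite and concave, and every minimizer is a supergradient of it. The minimizer is thus unique wherever this function is differentiable, which is almost everywhere.

We may assume $\delta>0$. Fix an integer $j\ge1$ and put
$$\Sigma=\{x:j-1\le|x|\le j\},\qquad \varepsilon=\delta(1+j)^2.$$
We shall prove that the two laws in (3.2), restricted to the event $\{\xi\in\Sigma\}$, differ on any Borel set by at most $C\varepsilon e^{-j}$. Summing over $j$ then gives (3.2). Since $\Pr(\xi\in\Sigma)\le Ce^{-j}$, we need only consider $\varepsilon\le1/(14(1+b))$.

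Let $\mathcal G$ be the set of pairs $(x,w)$ such that $x\in\Sigma$ and $w$ minimizes $F(w)+x'w+R(x,w)$ over $D$. This set is compact, by lower semicontinuity. On $\mathcal G$ define
$$Y(x,w)=x+\nabla_wR(x,w)-2\varepsilon w.$$

*Step 1: a representation that does not involve $R$.* Let $(x,w)\in\mathcal G$ and $y=Y(x,w)$. The function
$$\tilde w\mapsto\varepsilon|\tilde w|^2+(y-x)'\tilde w-R(x,\tilde w)$$
is strictly convex on the ball, and its gradient vanishes at $w$. Adding it to the objective shows that $w$ is the unique minimizer of $F(\tilde w)+\varepsilon|\tilde w|^2+y'\tilde w$ over $D$. Let $\omega_\varepsilon(y)$, $y\in\mathbb R^d$, be a Borel selection of minimizers for this last program. Then

$$(3.3)\qquad \big(w,\ x+\nabla_wR(x,w)\big)=T(y),\qquad\text{where }T(y)=\big(\omega_\varepsilon(y),\ y+2\varepsilon\omega_\varepsilon(y)\big).$$

*Step 2: $Y$ has a Lipschitz inverse.* Take two points $(x,w)$ and $(x+\Delta x,w+\Delta w)$ of $\mathcal G$, and let $\Delta y$ be the corresponding increment of $Y$. Adding their two optimality inequalities cancels $F$ and gives

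$$(3.4)\qquad \Delta w'\Big[I+\int_0^1\!\!\int_0^1\nabla_x\nabla_wR(x+s\Delta x,w+t\Delta w)\,ds\,dt\Big]\Delta x\le0.$$

Here $\nabla_x\nabla_wR$ is the Jacobian of $\nabla_wR$ with respect to $x$. The derivative bounds are at most $\varepsilon$ throughout $\{|x|\le j\}$, so $\Delta w'\Delta x\le\varepsilon|\Delta x||\Delta w|$. They also give
$$|\Delta y-\Delta x+2\varepsilon\Delta w|\le\varepsilon|\Delta x|+\varepsilon|\Delta w|.$$
Hence $\Delta w'\Delta y\le2\varepsilon|\Delta x||\Delta w|-\varepsilon|\Delta w|^2$, and consequently
$$\varepsilon|\Delta w|\le|\Delta y|+2\varepsilon|\Delta x|,$$
$$|\Delta x|\le|\Delta y|+\varepsilon|\Delta x|+3\varepsilon|\Delta w|\le4|\Delta y|+7\varepsilon|\Delta x|.$$
Since $7\varepsilon\le1/2$, the map $Y$ is injective. Its inverse $y\mapsto(x(y),w(y))$ is Lipschitz on the compact set $\mathcal E=Y(\mathcal G)$. Extend this inverse to a Lipschitz map on $\mathbb R^d$.

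*Step 3: the Jacobian.* Almost every $y\in\mathcal E$ is a density point of $\mathcal E$ at which $x(\cdot)$ and $w(\cdot)$ are differentiable. Let $J_1$ and $J_2$ be their derivatives there. At the corresponding point of $\mathcal G$ put
$$M=I+\nabla_x\nabla_wR,\qquad Q=2\varepsilon I-\nabla_w^2R.$$
The matrix $Q$ is positive definite.

Since $y$ is a density point, for each $a\in\mathbb R^d$ there are $y_i\in\mathcal E$ and $t_i\downarrow0$ with $(y_i-y)/t_i\to a$. Passing to the limit along this sequence in the definition of $Y$ and in (3.4), we obtain
$$a=MJ_1a-QJ_2a,\qquad (J_2a)'MJ_1a\le0.$$
Therefore
$$a'Q^{-1}a=(MJ_1a)'Q^{-1}(MJ_1a)-2(J_2a)'MJ_1a+(J_2a)'Q(J_2a)\ge(MJ_1a)'Q^{-1}(MJ_1a).$$
Thus $MJ_1$ does not increase the norm defined by $Q^{-1}$, and $|\det(MJ_1)|\le1$. As $|M-I|\le\varepsilon$,

$$(3.5)\qquad |\det J_1|\le(1-\varepsilon)^{-d}.$$

*Step 4: a common majorant.* Let $\gamma$ be the density of $\xi$. On $\mathcal E$ we have $|x(y)-y|\le(1+2b)\varepsilon$. Define
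$$\bar\gamma(y)=(1-\varepsilon)^{-d}\sup\{\gamma(x):x\in\Sigma,\ |x-y|\le(1+2b)\varepsilon\},$$
with $\sup\emptyset=0$. For a Borel set $B$, the area formula for Lipschitz maps and (3.5) give
$$\Pr\{\xi\in\Sigma,\ Y(\xi,\bar w)\in B\}\le\int_{x(B\cap\mathcal E)}\gamma\le\int_{B\cap\mathcal E}\gamma(x(y))\,|\det J_1|\,dy\le\int_B\bar\gamma.$$
By (3.3), the first restricted law is therefore dominated by the image $\nu$ of the measure $\bar\gamma(y)\,dy$ under $T$. Neither $T$ nor $\bar\gamma$ involves $R$. The same argument with $R=0$ and the same $\varepsilon$ shows that $\nu$ also dominates the second restricted law.

Both restricted laws have mass $\Pr(\xi\in\Sigma)$. Their difference on any Borel set is consequently at most $\int\bar\gamma-\Pr(\xi\in\Sigma)$. The part of the support of $\bar\gamma$ outside $\Sigma$ has volume at most $C\varepsilon j^{d-1}$. On the whole support, $\gamma$ and $|\nabla\gamma|$ are at most $Ce^{-j^2/4}$. Hence
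$$\int\bar\gamma-\Pr(\xi\in\Sigma)\le C\varepsilon j^de^{-j^2/4}\le C\varepsilon e^{-j},$$
as required. $\square$

We now carry this result back to the parameter space. Let $(S,F)$ be an admissible pair and let $h\in\mathbb B$. An *optimal pair for $h$* is a pair $(v,\nabla h(v))$ such that $v$ minimizes $F+h$ over $S$.

**LEMMA 3.2.** *Let $u:\mathcal N\to\mathbb R^d$ be an embedding of $K$, let $\xi$ be $N(0,I_d)$, and let $a\in[1/2,1]$. For every $h\in\mathbb B$, the optimal pair for $h+a\xi'u$ is almost surely unique. Denote its law by $\mu_a(h)$.*

*Suppose that $R\in C^2(\mathbb R^d\times\mathcal N)$ satisfies $\|R(x,\cdot)\|+\|\nabla_xR(x,\cdot)\|\le\delta(1+|x|)^2$. Then the law of any measurable optimal pair for $h+a\xi'u+R(\xi,\cdot)$ is within $C\delta$ of $\mu_a(h)$ in total variation. In particular,*

$$(3.6)\qquad d_{TV}\big(\mu_a(h),\mu_a(\tilde h)\big)\le C\|h-\tilde h\|,\qquad h,\tilde h\in\mathbb B.$$

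*The constant depends only on $u$, $K$ and $\mathcal N$.*

**PROOF.** We first construct a $C^2$ map $\pi$ from $\mathbb R^d$ into the interior of $\mathcal N$ such that $\pi(u(v))=v$ for all $v$ near $K$. By the inverse function theorem, each $v\in K$ has an open neighbourhood $V$ on which $u$ has a $C^2$ left inverse. This inverse is defined on an open set containing $u(V)$ and takes values in the interior of $\mathcal N$. Because $u$ is injective on the compact set $K$, a sufficiently small neighbourhood of $u(v)$ contains no point of $u(K\setminus V)$.

Cover $u(K)$ by finitely many such small neighbourhoods, with left inverses $\pi_i$. Choose smooth functions $\lambda_i\ge0$ compactly supported in them, whose sum is at most 1 everywhere and equals 1 near $u(K)$. For a fixed $v_1\in K$, the map $\pi=\sum\lambda_i\pi_i+(1-\sum\lambda_i)v_1$ has the required property.

Apply Lemma 3.1 on $D=u(S)$, with the objective $a^{-1}(F+h)\circ\pi$ and the perturbation $\tilde R(x,w)=a^{-1}R(x,\pi(w))$. On a fixed ball containing $u(K)$, the derivative bounds hold with $C\delta$ in place of $\delta$. Minimizers correspond under $w=u(v)$, which gives uniqueness when $R=0$.

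Near $K$ we have $R(x,v)=a\tilde R(x,u(v))$. By the chain rule, the two optimal pairs to be compared are the images of the two vectors in (3.2) under the single map
$$(w,y)\mapsto\big(\pi(w),\ \nabla h(\pi(w))+a\,Du(\pi(w))'y\big).$$
A measurable map does not increase total variation distance, so the bound follows. Taking $R=\tilde h-h$ gives (3.6). $\square$

**PROOF OF THEOREM 3.1.** Put $F=n^{1/2}(\varphi+p)$. The vectors $X_n$ and $X_n^*$ are the images of optimal pairs for $G_n$ and $G$ under the map $(v,x)\mapsto(v,\nabla\varphi(v)+n^{-1/2}x)$. It suffices to compare these optimal pairs. Uniqueness for $G$ follows from Proposition 2.1(i) and Lemma 3.2 by conditioning on $A$.

Divide the sample into parts of sizes $n_1=\lfloor n/2\rfloor$ and $n_2=\lceil n/2\rceil$, with empirical processes $V_1$ and $V_2$. Then
$$G_n=a_1V_1+a_2V_2,\qquad a_i=(n_i/n)^{1/2}\in[1/2,1].$$
Let $W_1$ and $W_2$ be independent copies of $G$, independent of all variables used to generate the sample. Write $\mathcal L(\cdot)$ for the law of the optimal pair, using the given selection in the case of $G_n$. For the processes below that contain $a_1W_1$, this pair is again almost surely unique.

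Represent $V_2$ by (2.2). Condition on $U_{n_2}$ and on $V_1$, or on $U_{n_2}$ and on $W_1$. Lemma 3.2 and (2.3) then give
$$d_{TV}\big(\mathcal L(a_1V_1+a_2V_2),\ E\mu_{a_2}(a_1V_1+a_2A_{n_2})\big)\le Cn^{-1/2},$$
$$d_{TV}\big(\mathcal L(a_1W_1+a_2V_2),\ E\mu_{a_2}(a_1W_1+a_2A_{n_2})\big)\le Cn^{-1/2}.$$
For any Borel set $B$, the function $h\mapsto E\mu_{a_2}(a_1h+a_2A_{n_2})(B)$ takes values in $[0,1]$. By (3.6) it is Lipschitz on $\mathbb B$, with a constant independent of $B$, $S$ and $F$. The two mixtures above thus differ by at most $C\beta_{n_1}$, and

$$(3.7)\qquad d_{TV}\big(\mathcal L(G_n),\mathcal L(a_1W_1+a_2V_2)\big)\le C(n^{-1/2}+\beta_{n_1}).$$

Now write $W_1=A+\xi'u$ as in Proposition 2.1(i), with a new independent $\xi$. Then
$$\mathcal L(a_1W_1+a_2V_2)=E\mu_{a_1}(a_1A+a_2V_2),\qquad \mathcal L(a_1W_1+a_2W_2)=E\mu_{a_1}(a_1A+a_2W_2).$$
By (3.6) again, these laws differ by at most $C\beta_{n_2}$. Since $a_1W_1+a_2W_2$ has the law of $G$, this and (3.7) prove (3.1). Convergence to zero follows from (2.1).

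For the optimal value, apply what has just been proved to the objective $\lambda f(z,v)$, with parameter $(v,\lambda)\in\mathcal N\times[0,2]$, compact set $K\times\{1\}$ and feasible set $S\times\{1\}$. Assumptions A.1, A.2 and B.1 are inherited, and B.2 follows from the original B.2(i) and B.3. The new empirical process is a bounded linear image of $G_n$, so the new $\beta_n$ is at most a constant multiple of the old one. The additional gradient coordinate is $\psi_n(\bar v_n)$. Finally, $\vartheta_n=\psi_n(\bar v_n)+p(\bar v_n)$, and the same relation holds for the Gaussian program. $\square$

**PROOF OF THEOREM 3.3.** By Theorem 3.1 we may replace $\bar v_n$ by $v_n^*$. Take $y=\nabla G(v_0)$. Proposition 2.1(i) shows that $\Psi-Du(v_0)'Du(v_0)$ is positive semidefinite, so $\Psi$ is nonsingular. Since $v_0$ is the unique minimizer on the compact set $S$, both $v_n^*$ and $\tilde v_n$ converge to $v_0$ in probability. The rest of the argument uses only that $\varphi$ and $G$ are $C^2$ near $v_0$.

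(i) By an affine change of coordinates, let $v_0=0$ and $\Psi=I$. Gaussian regression on $y$ gives
$$G(v)=G(0)+y'v+r(v)+y'm(v),$$
where $r$ is a Gaussian process independent of $y$ and $m$ is deterministic. Both are $C^2$ and vanish at 0 together with their first derivatives. Their norms will be taken on a fixed small ball about 0. We have $E\|r\|<\infty$.

Restrict both programs to $|v|\le\rho$, substitute $v=\rho w$, and multiply the objectives by $n^{1/2}/\rho$. Conditionally on $r$, Lemma 3.1 applies with $b=1$ and
$$R(x,w)=\rho^{-1}\big[r(\rho w)+x'm(\rho w)\big],\qquad \delta=\rho(\|r\|+\|m\|).$$
The restricted minimizers are therefore within $C\rho$ of each other in total variation. For fixed $\rho$, they coincide with $v_n^*$ and $\tilde v_n$ with probability tending to 1. Let $n\to\infty$ and then $\rho\to0$.

(ii) Use $\Theta(v)$ as the coordinate near $v_0$. This leaves $y$ unchanged and makes the constraints linear, so that $S$ agrees near 0 with a polyhedral cone $\mathcal T$. In these coordinates $\varphi$ and the Lagrangian have the same Hessian at 0. That Hessian equals $H$, because the Lagrangian is stationary at $v_0$ and $D\Theta(v_0)=I$. After a further linear change we may again take $\Psi=I$.

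We have $w'\nabla\varphi(0)\ge0$ on $\mathcal T$, with equality exactly on $\mathcal C$. It follows that $\varphi(v)-\varphi(0)\ge c|v|^2$ for $v\in\mathcal T$ near 0. Otherwise a limit of directions violating such bounds would be a unit vector $w\in\mathcal C$ with $w'Hw\le0$. Since $G$ is Lipschitz, $n^{1/2}v_n^*$ is bounded in probability.

Fix $L>0$ and repeat the argument of (i) with $\rho=Ln^{-1/2}$. This time include in $R$ the rescaled second-order Taylor remainder of $\varphi$. Doing so adds
$$L\sup_{|v|\le\rho}|\nabla^2\varphi(v)-H|=o(1)$$
to $\delta$. Thus $n^{1/2}v_n^*$ is within $\Pr(n^{1/2}|v_n^*|>L)+o(1)$, in total variation, of the minimizer of

$$(3.8)\qquad n^{1/2}w'\nabla\varphi(0)+w'y+\tfrac12w'Hw\quad\text{over }w\in\mathcal T,\ |w|\le L.$$

The error bound of Hoffman (1952) for linear inequalities gives $\operatorname{dist}(w,\mathcal C)\le C\,w'\nabla\varphi(0)$ for $w\in\mathcal T$. Projection onto $\mathcal C$ does not increase the norm, and the last two terms of (3.8) have Lipschitz constant at most $|y|+L|H|$ on the ball. Hence the minimizer of (3.8) lies in $\mathcal C$ as soon as $n^{1/2}>C(|y|+L|H|)$.

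The function $w'y+\frac12w'Hw$ is coercive on $\mathcal C$. Its minimizer $\bar\omega(y)$ is almost surely unique, by the concavity argument in Lemma 3.1. For large $n$ it therefore equals the minimizer of (3.8), provided $|\bar\omega(y)|\le L$. Let $n\to\infty$ and then $L\to\infty$. $\square$

## 4. Discussion, applications and examples

Total variation distance does not increase under measurable maps, even maps that depend on $n$. Theorems 3.1 and 3.2 therefore apply after any centring and scaling of $\bar v_n$, and its rate of convergence need not be known. They approximate the probability that a given collection of constraints is active, that given coordinates vanish, or that a matrix parameter has a given rank. For $p=0$ and differentiable constraints, the possibly empty set of Kuhn–Tucker multipliers is determined by $X_n$. Its law is thus approximated without any constraint qualification. An unbounded closed feasible set can be replaced by its intersection with $K$, at the additional cost $\Pr(\bar v_n\notin K)$.

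Every nonempty closed set $S_0\subset S$ is the optimal set of some admissible program, as the choice $p=\operatorname{dist}(\cdot,S_0)-\varphi$ shows. In the extreme case where $\varphi+p$ is constant on $S$, the variable $v_n^*$ minimizes $G$ over $S$ and does not depend on $n$. Under the assumptions of Theorem 3.1, $\bar v_n$ itself then converges in total variation to that minimizer. The error is $O(n^{-1/2})$ if C.2 holds.

As a first application consider maximum likelihood, with $f(z,v)=-\log\ell(z,v)$. Let the $\ell(\cdot,v)$ be positive densities on a connected open set $O\subset\mathbb R^q$, with $\ell$ of class $C^4$. Suppose that $P$ has a positive continuous density on $O$ and that A.1 and A.2 hold. Proportional densities are equal, so B.2(i) follows from identifiability of the model. Assumption B.2(ii) holds if the score has a nonsingular covariance matrix under each $\ell(\cdot,v)$, $v\in K$. The distribution $P$ need not belong to the model, and its best approximation within the model need not be unique or isolated. For a curved exponential family whose sufficient statistic has third moments under $P$, Proposition 2.2(i) gives the rate $n^{-1/2}$, once the term not involving $v$ is dropped from $f$.

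As a second application consider nonlinear least squares, with $z=(x,y)$ and $f(z,v)=(y-h(x,v))^2$. Suppose that $z$ has a positive continuous density on an open set, that $h$ is $C^4$, and that A.1 and A.2 hold. Since $\partial_yf=2(y-h(x,v))$, Assumption B.2 holds whenever $v\mapsto h(\cdot,v)$, as a function on the range of the regressors, is injective on $K$ with injective derivative. The regression model may again be misspecified.

We close with three examples that mark the limits of the results.

**EXAMPLE 4.1.** *The order $n^{-1/2}$ is attained.* Let $f(z,v)=zv$, $S=\{0,1\}$ and $p=0$. Let $z$ have a positive continuous density on a compact interval, with mean 0, variance 1 and third moment $m_3\ne0$. Assumptions A.1, A.2, B.1, B.2, C.1 and C.2 all hold. We have $\Pr(v_n^*=1)=1/2$. The Edgeworth expansion [Feller (1971), Section XVI.4] gives
$$\Pr(\bar v_n=1)=\Pr\Big(\sum_{i=1}^nz_i<0\Big)=\frac12+\frac{m_3}{6\sqrt{2\pi n}}+o(n^{-1/2}).$$

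**EXAMPLE 4.2.** *A linear perturbation cannot replace $G$.* Let $S=[0,1]$, $p=0$ and
$$f(z,v)=v^r/r+z(v+v^2/4),$$
where $r\ge3$ is an integer and $z$ is standard normal. Then $\bar v_n$ and $v_n^*$ have the same law. The function $v^{r-1}/(1+v/2)$ is increasing, so for $0<x<1$,
$$\Pr(\bar v_n\le x)=\Phi\Big(\frac{n^{1/2}x^{r-1}}{1+x/2}\Big),\qquad \Pr(\tilde v_n\le x)=\Phi(n^{1/2}x^{r-1}).$$
Taking $x=n^{-1/(2r-2)}$ gives $d_{TV}(\bar v_n,\tilde v_n)\ge c\,n^{-1/(2r-2)}$. Thus no fixed power rate holds in Theorem 3.3(i).

Without uniqueness, the linear perturbation can fail altogether. Take $f(z,v)=z^{(1)}v+z^{(2)}v^2$ on $[0,1]$, with independent standard normal coefficients. Here $\varphi=0$, and every nonzero linear perturbation is minimized at an endpoint. The estimator $\bar v_n$, however, is an interior point with a positive probability that does not depend on $n$.

**EXAMPLE 4.3.** *Some continuity of the data is needed.* Let $f(z,v)=v^2/2-zv$, $S=[-1,1]$ and $p=0$, with $z=\pm1$ equally likely. Assumptions A.1, A.2, C.1 and C.2 hold, and so does Shapiro's weak limit theorem. But $\bar v_n$ takes finitely many values, whereas $v_n^*$ has no atoms in $(-1,1)$ and lies in that interval with probability tending to 1. Hence $d_{TV}(\bar v_n,v_n^*)\to1$.
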